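# The Exact Worst-Case Error of Factored Approximations to Hybrid MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored Markov decision processes (MDPs) are commonly solved by approximating the value function with a sum of small-scope functions. The standard guarantees are relative to the best such sum and leave its error undetermined. We determine this error in the worst case. For every dynamic Bayesian network structure and every family of scopes, the supremum of the max-norm error, over all domain sizes, transition models and local rewards in $[0,1]$, is exactly $\Phi/2$. Here $\Phi$ is the least discounted reward that must be discarded for the problem to split into pieces that fit the scopes. Under a persistence condition on the structure, the worst-case error of hybrid approximate linear programming is exactly $\Phi$.

We then fix the structure and let the resolution $q$ of each variable grow. Let $\Phi_k$ correspond to scopes of size $k$. The best basis of $q^s$ arbitrary functions, with $k<s<k+1$ and chosen before the model parameters, has worst-case error tending to $\Phi_k/2$. For networked structures, with one agent per state variable, planning loss arbitrarily close to $\Phi_k$ is attainable in time $\tilde O(q^{2k})$. Under the randomized strong exponential time hypothesis, no fixed loss below $\gamma^2\Phi_k$ is attainable in time $O(q^{2k+2-\varepsilon})$, where $\gamma$ is the discount factor. The lower bounds hold both for discrete models and for continuous models with beta-mixture transitions.

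## 1 Introduction

A dynamic Bayesian network (DBN) describes a large MDP compactly, but the value function need not inherit this structure. Koller and Parr [18] proposed to approximate it nevertheless by a *factored value function*, a sum of terms that each depend on a few variables. Such sums can be fitted by approximate linear programming [10, 13]. Guestrin, Hauskrecht and Kveton [12] carried the approach over to continuous and discrete variables. Their hybrid approximate linear program (HALP) is solved on a factored grid, at a cost exponential only in the treewidth of a cost network.

Their guarantee, like that of de Farias and Van Roy [10], compares the solution with the best approximation in the span of the basis. It leaves three questions open. How large can the error of that approximation be on a given DBN? Could a basis of another form do better? And can any algorithm use the DBN to avoid the exponential cost of discretization, which Chow and Tsitsiklis [9] established for unstructured problems?

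Partial answers are known. Allender *et al.* [3] give complexity-theoretic evidence that some factored MDPs have no compact approximate solutions. Qu *et al.* [20] prove spatial decay for the values of local policies, and Zhang *et al.* [24] treat optimal policies under weak interactions and regularization. Chen and Peng [8] characterize additive decomposition for a fixed policy and bound its error. DeWeese and Qu [11] and Wang *et al.* [23] split mobile agents into teams and charge for the ignored interactions. Their examples show tightness for their own decompositions or policy classes. For one-step optimization, Romero *et al.* [21] obtain approximation schemes from closeness to bounded treewidth.

In this paper, we answer the three questions in the worst case using one combinatorial quantity, the *splitting cost* $\Phi$. To obtain it, unroll the DBN and discard reward terms until the remaining decisions separate into subproblems, each depending on a permitted set of initial state variables. The splitting cost is the least discounted weight that must be discarded. It gives an upper bound by an argument in the spirit of [11, 20, 23]. Our main contribution is a converse that holds for each structure individually.

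First, for every DBN and every family of scopes, the worst-case error of the best factored value function is exactly $\Phi/2$. On persistent structures, defined below, that of HALP is exactly $\Phi$ (Theorem 1).

Second, factored bases are asymptotically optimal among all linear bases that do not depend on the model parameters. As a function of the exponent of the basis size, the limiting error is a staircase with values $\Phi_k/2$ (Theorem 2). Theorems 1 and 2 use no complexity assumptions.

Third, on networked structures the same staircase governs all planning algorithms, up to a factor $\gamma^2$ in the loss, assuming the randomized strong exponential time hypothesis (Theorem 3). In particular, on a ring, arbitrarily accurate planning requires the exponent of the full joint grid.

These are worst-case statements. The hard models have large domains or large Lipschitz constants, and the asymptotic results keep the structure fixed.

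## 2 Hybrid factored MDPs with a given structure

We use the model of [12], separating the graph from its parameters.

**Structure:** A structure $\mathcal D$ consists of state variables $X_1,\dots,X_n$, action variables $A_1,\dots,A_m$, and subsets $\mathsf{Par}(X_i')$ and $\mathsf{Par}(R_j)$ of these variables, for $i\le n$ and $j\le J$. A discount factor $\gamma\in(0,1)$ is fixed throughout.

**Parameters:** An MDP on $\mathcal D$ gives each variable a domain, either finite or $[0,1]$. Each $X_i'$ is drawn independently from a conditional probability function (CPF) $p_i(\cdot\mid\mathsf{Par}(X_i'))$. The reward is $R=\sum_jR_j$, where $R_j\in[0,1]$ is a function of $\mathsf{Par}(R_j)$.

**Resolution:** An MDP has *resolution* $q$ if its finite domains have at most $q$ values, and every $R_j$ and $p_i$ is $q$-Lipschitz in each continuous argument. Distances between distributions are in total variation. Thus $q$ is proportional to the number of grid points per variable that a factored discretization uses at a fixed accuracy. All our MDPs have finite resolution.

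**Special classes:** An MDP is *discrete* if all domains are finite. It is a *beta MDP* if all domains are $[0,1]$ and each CPF is a finite mixture of beta densities, with weights that may depend on the parents.

**Value function:** The Bellman operator is
$$(\mathcal Bf)(\mathbf x)=\sup_{\mathbf a}\big[R(\mathbf x,\mathbf a)+\gamma\,\mathbb E[f(\mathbf x')\mid\mathbf x,\mathbf a]\big].$$
Its fixed point is $V^*$, and $Q^*(\mathbf x,\mathbf a)$ is the bracket for $f=V^*$. Both lie between $0$ and $V_{\max}=J/(1-\gamma)$.

**Persistent structures:** A structure is *persistent* if $X_i\in\mathsf{Par}(X_i')$ for all $i$, and each action variable in $\mathsf{Par}(R_j)$ is a parent of $X_i'$ for some $X_i\in\mathsf{Par}(R_j)$. The second condition is automatic when rewards depend only on states.

**Networked structures:** A structure is *networked* if $m=n$, both $X_i$ and $A_i$ are parents of $X_i'$, and every parent set containing $A_i$ also contains $X_i$. Networked structures are persistent.

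Hidden constants may depend on $\mathcal D$, $\gamma$ and the stated tolerances, but not on $q$.

## 3 Factored value functions

### 3.1 Formulation

A *scope family* $\mathcal S$ is a nonempty family of subsets of $\{1,\dots,n\}$ that is closed under taking subsets. Let $\mathcal F_{\mathcal S}$ consist of all sums $\sum_{S\in\mathcal S}f_S(\mathbf x_S)$ of bounded measurable functions. Any basis with these scopes spans a subspace of $\mathcal F_{\mathcal S}$, so our lower bounds apply to it.

For an MDP $M$ and a state relevance distribution $\psi$, define
$$E_\infty(M)=\inf_{f\in\mathcal F_{\mathcal S}}\|f-V^*\|_\infty,\qquad
E_\psi(M)=\inf_{f\in\mathcal F_{\mathcal S}:\ f\ge\mathcal Bf}\mathbb E_\psi|f-V^*|.$$
HALP minimizes $\mathbb E_\psi f$ subject to $f\ge\mathcal Bf$. Every feasible $f$ satisfies $f\ge V^*$, so $E_\psi$ is the error of HALP over $\mathcal F_{\mathcal S}$.

Unroll the structure into variables $X_i^t$ and $A_l^t$ for $t\ge0$. A *term* $(j,t)$ stands for reward $R_j$ at time $t$. The parents of $X_i^{t+1}$ and of $(j,t)$ are the time-$t$ copies of $\mathsf{Par}(X_i')$ and $\mathsf{Par}(R_j)$, respectively. Action variables have no parents.

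**Definition 1** *Two terms are* linked *if some $A_l^t$ is an ancestor of both. A finite set $K$ of terms splits into connected* components *under this relation. The* support *of a component is the set of $i$ such that $X_i^0$ is an ancestor of one of its terms. The set $K$ is* admissible *if every component has its support in $\mathcal S$. The* splitting cost *is*
$$\Phi(\mathcal S)=\inf_{K\text{ admissible}}c(K),\qquad c(K)=\sum_{(j,t)\notin K}\gamma^t.\tag{1}$$

We write $\Phi_k$ when $\mathcal S$ consists of all sets of size at most $k$. Subsets of admissible sets are admissible. Hence a finite search over terms with $t<H$ determines $\Phi(\mathcal S)$ to within $\gamma^HV_{\max}$.

### 3.2 Splitting by discarding rewards

Let $V_K(\mathbf x)$ be the optimal expected discounted sum of the terms in $K$. Since local rewards lie in $[0,1]$,
$$V_K\le V^*\le V_K+c(K).\tag{2}$$

For a component $C$, let $I_t$ and $L_t$ index the state and action variables whose time-$t$ copies are ancestors of a term in $C$. Starting from zero after the last term, define
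$$V_C^t(\mathbf x_{I_t})=\max_{\mathbf a_{L_t}}\Big[\sum_{j:(j,t)\in C}R_j(\mathbf x,\mathbf a)+\gamma\,\mathbb E\big[V_C^{t+1}(\mathbf x'_{I_{t+1}})\mid\mathbf x,\mathbf a\big]\Big].\tag{3}$$
The bracket involves only $\mathbf x_{I_t}$ and $\mathbf a_{L_t}$, because parents of ancestors are ancestors. At resolution $q$, it is $(J+nV_{\max})q$-Lipschitz in each continuous argument. This remains true if $V_C^{t+1}$ is replaced by any function of $\mathbf x'_{I_{t+1}}$ with values in $[0,V_{\max}]$.

**Proposition 1** *For every finite $K$, we have $V_K=\sum_CV_C^0$. Every MDP on $\mathcal D$ satisfies $E_\infty\le\Phi(\mathcal S)/2$. If $\mathcal D$ is persistent, then also $E_\psi\le\Phi(\mathcal S)$ for every $\psi$.*

**Proof:** At each time, the sets $L_t$ of distinct components are disjoint. The sum of the maxima in (3) is therefore the maximum of the sum. So $\sum_CV_C^t$ satisfies the backward recursion for $V_K$, which proves the first claim. For admissible $K$ it follows that $V_K\in\mathcal F_{\mathcal S}$. By (2), $V_K+c(K)/2$ is within $c(K)/2$ of $V^*$.

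Now let $\mathcal D$ be persistent. Then every ancestor of $(j,t)$ is an ancestor of $(j,t+1)$. Suppose we add $(j,t)$ to an admissible set containing $(j,t+1)$. If it has an action ancestor, it joins the component of $(j,t+1)$, without merging components or enlarging a support. Otherwise it forms its own component, whose support is contained in an existing one. We may thus assume that $K$ is closed under passing to earlier times.

Let $K^+$ consist of all terms $(j,0)$ and all $(j,t+1)$ with $(j,t)\in K$. Then $K\subseteq K^+$, $c(K^+)=\gamma c(K)$ and $\mathcal BV_K=V_{K^+}$. Moreover $V_{K^+}\le V_K+c(K)-c(K^+)$. For $f=V_K+c(K)$ we obtain
$$\mathcal Bf=V_{K^+}+c(K^+)\le f.$$
So $f$ is feasible, and $0\le f-V^*\le c(K)$ by (2). ■

The polynomial bases of [12] approach these bounds as their degree grows. Indeed, each $V_C^0$ is continuous, and if $f$ is feasible and $\|g-f\|_\infty\le\delta$, then $g+2\delta/(1-\gamma)$ is feasible.

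### 3.3 Checking MDPs

All our lower bounds use one construction. Each agent announces a description of the initial state, and the dynamics check the announcements wherever they meet. The idea of comparing local copies of a global description comes from proof labeling schemes [19].

Let $\mathcal T$ be the family of minimal sets not in $\mathcal S$. Fix finite *label sets* $Z_1,\dots,Z_n$. For each $T\in\mathcal T$, fix a *test*, which is a predicate on $\prod_{i\in T}Z_i$. Finally, fix finite *input sets* $Y_i$ with maps $\sigma_i:Y_i\to Z_i$. An *assignment* gives labels to some of the indices $1,\dots,n$. It is *complete* if it labels all of them.

In the *checking MDP*, each action variable ranges over the complete assignments. The value of $X_i$ is an input $y\in Y_i$, an assignment, or a failure symbol $\bot$. An input $y$ of $X_i$ is read as the assignment $\{i\mapsto\sigma_i(y)\}$.

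The *merge* of a list of values is their union, provided that none is $\bot$, they agree wherever they overlap, and the union passes every test whose indices it labels. Otherwise the merge is $\bot$. The next value $X_i'$ is the merge of its parents. The reward $R_j$ is $0$ if the merge of its parents is $\bot$, and $1$ otherwise.

**Proposition 2** *Let the state $\mathbf y$ consist of inputs, with labels $z=(\sigma_i(y_i))_i$. If $z$ passes all tests, then $V^*(\mathbf y)=V_{\max}$. If $z$ fails all tests, then $V^*(\mathbf y)\le V_{\max}-\Phi(\mathcal S)$.*

**Proof:** In the first case, set every action variable to $z$ at every step. All merges are then restrictions of $z$, and all rewards are paid.

For the second case, the dynamics are deterministic, so it suffices to consider a fixed action sequence. Let $K_H$ be the set of paid terms with $t<H$. By induction along the unrolled graph, the merge at a paid term extends the value of each of its ancestors.

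If two paid terms share an action ancestor, both merges equal that complete assignment. Hence all terms in a component of $K_H$ have the same merge. This merge agrees with $z$ on the support of the component, and it passes all tests contained in that support.

Since $z$ fails every test, the support contains no member of $\mathcal T$, so it belongs to $\mathcal S$. Thus $K_H$ is admissible. The return is $\lim_H(V_{\max}-c(K_H))\le V_{\max}-\Phi(\mathcal S)$. ■

### 3.4 Beta transition models

Call a discrete MDP *guarded* if every state variable has a value $\bot$, every reward with an argument $\bot$ is zero, and every CPF with an argument $\bot$ returns $\bot$. Checking MDPs are guarded.

In a guarded MDP, replacing state coordinates by $\bot$ cannot increase $V^*$ or $Q^*$. This follows by induction on value iteration: under the same action, each reward is unchanged or zero, and each CPF is unchanged or returns $\bot$.

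To make such a model continuous, fix $\rho\in(0,1/2]$. For a variable with $r$ values, divide $[0,1]$ into $r$ equal *cells*. Let $[x]$ be the value whose cell contains $x$. The *core* of a cell is its central $1-\rho$ fraction.

**Proposition 3** *Let $M$ be guarded, with resolution $q$, and put $e=n\rho V_{\max}/(1-\gamma)$. There is a beta MDP on the same structure, with resolution $2q/\rho$, such that*
$$\tilde Q^*(\mathbf x,\mathbf a)\le Q^*([\mathbf x],[\mathbf a])+e,\qquad \tilde V^*(\mathbf x)\le V^*([\mathbf x])+e.$$
*If every coordinate of $\mathbf x$ lies in a core, then also $\tilde V^*(\mathbf x)\ge V^*([\mathbf x])-e$.*

**Proof:** For the $\xi$-th of $r$ cells, let $b_\xi$ be the beta density with parameters $\omega(2\xi-1)$ and $\omega(2r-2\xi+1)$, where $\omega=\lceil2r/\rho\rceil$. Its mean is the center of the cell and its variance is at most $1/(8r\omega)$. By Chebyshev's inequality, its mass outside the core is at most $2r/\omega\le\rho$.

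For each variable, let $\chi$ equal $1$ on cores and $0$ at cell endpoints, and interpolate linearly. For a parent vector $\mathbf u$, let $\lambda(\mathbf u)=\prod_l\chi(u_l)$. Define
$$\tilde R_j(\mathbf u)=\lambda(\mathbf u)R_j([\mathbf u]),\qquad
\tilde p_i(\cdot\mid\mathbf u)=\lambda(\mathbf u)\sum_\xi p_i(\xi\mid[\mathbf u])\,b_\xi+(1-\lambda(\mathbf u))\,b_\bot.$$
These are continuous across cell boundaries and $2q/\rho$-Lipschitz in each argument.

Except with probability $n\rho$, the vector $[\mathbf x']$ can be coupled to equal a successor of $([\mathbf x],[\mathbf a])$ in $M$ with some coordinates replaced by $\bot$. Since $M$ is guarded, the function $g(\mathbf x)=V^*([\mathbf x])$ satisfies
$$\tilde R(\mathbf x,\mathbf a)+\gamma\,\mathbb Eg(\mathbf x')\le Q^*([\mathbf x],[\mathbf a])+(1-\gamma)e.$$
So $g+e$ dominates its Bellman backup, which gives both upper bounds.

For the lower bound, play the centers of the cells of optimal actions of $M$. The process follows $M$ through cores up to time $t$, except with probability $tn\rho$. It loses at most $\sum_t\gamma^ttn\rho J\le e$. ■

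### 3.5 The exact error

We need two distributions that have different expected values but that no factored function can tell apart. We use the secret sharing scheme of Benaloh and Leichter [5]. The connection between secret sharing and approximation lower bounds is developed in [6].

**Proposition 4** *For every $\mathcal D$, $\mathcal S$ and $\eta>0$, there are an MDP on $\mathcal D$ and a distribution $\mu$ such that $\mu$ has the same marginal as the uniform distribution $\psi$ on each $S\in\mathcal S$, and*
$$\mathbb E_\mu V^*-\mathbb E_\psi V^*\ge\Phi(\mathcal S)-\eta.$$
*The MDP can be taken to be discrete, or to be a beta MDP.*

**Proof:** Fix a large integer $\nu$. A label $z_i$ consists of one residue $z_i(T)$ modulo $\nu$ for each $T\in\mathcal T$ containing $i$. The test for $T$ is
$$\sum_{i\in T}z_i(T)=0\pmod\nu.\tag{4}$$
Let $\mu_0$ be uniform on the label vectors that pass all tests. If $S\in\mathcal S$, each $T\in\mathcal T$ has an index outside $S$, and different tests use different residues. Therefore $z_S$ is uniform under $\mu_0$.

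Let $Y_i$ contain equally many copies of each label. Take enough copies that non-input values make up at most a $1/\nu$ fraction of the domain of $X_i$.

A sample from $\psi$ can be generated as follows. Draw a uniform label vector and uniform copies of its labels. Then independently replace each coordinate, with the appropriate probability, by a uniform non-input value. Define $\mu$ in the same way, but draw the labels from $\mu_0$. The marginals on each $S\in\mathcal S$ agree.

Under $\mu$, the state consists of inputs passing all tests with probability at least $1-n/\nu$. Under $\psi$, it consists of inputs failing all tests with probability at least $1-(n+|\mathcal T|)/\nu$. By Proposition 2,
$$\mathbb E_\mu V^*-\mathbb E_\psi V^*\ge\Phi(\mathcal S)-(2n+|\mathcal T|)V_{\max}/\nu.$$

For a beta MDP, apply Proposition 3 and spread both distributions uniformly over cells. The marginals still agree, $\psi$ becomes uniform on $[0,1]^n$, and the difference decreases by at most $2e+n\rho V_{\max}$. Take $\nu$ large and $\rho$ small. ■

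**Theorem 1** *For every structure $\mathcal D$ and every scope family $\mathcal S$,*
$$\sup_ME_\infty(M)=\tfrac12\Phi(\mathcal S).$$
*If $\mathcal D$ is persistent and $\psi$ is uniform, then*
$$\sup_ME_\psi(M)=\Phi(\mathcal S).$$
*The suprema are over all MDPs on $\mathcal D$. They are unchanged when restricted to discrete MDPs or to beta MDPs.*

**Proof:** Proposition 1 gives the upper bounds. In the MDP of Proposition 4, every $f\in\mathcal F_{\mathcal S}$ has $\mathbb E_\mu f=\mathbb E_\psi f$, so
$$\mathbb E_\psi(f-V^*)-\mathbb E_\mu(f-V^*)\ge\Phi(\mathcal S)-\eta.$$
The left side is at most $2\|f-V^*\|_\infty$. If $f$ is feasible, then $f\ge V^*$, and it is at most $\mathbb E_\psi|f-V^*|$. ■

With a constant Lyapunov function, the bound of [10, 12] loses a factor $2/(1-\gamma)$ relative to the best approximation. On a persistent structure, the two worst-case errors differ by exactly a factor of $2$.

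## 4 General linear value functions

We next allow basis functions of any form, including functions of the whole state. The basis may depend on the structure and the resolution. It may not depend on the parameters, since $V^*$ alone would then suffice.

Take the state space to be either $\{1,\dots,q\}^n$ or $[0,1]^n$. The least worst-case error of $D$ basis functions is the Kolmogorov width
$$d(D,q)=\inf_{\dim\mathcal L\le D}\ \sup_M\ \inf_{f\in\mathcal L}\|f-V_M^*\|_\infty,$$
where $M$ ranges over the MDPs on $\mathcal D$ with this state space and resolution $q$.

We use Shamir's sharing [22]. Let $F$ be a finite field of characteristic two with distinct elements $\alpha_1,\dots,\alpha_n$. The *shares* of $W\in F^{k+1}$ are $y_i(W)=\sum_{l=0}^kW_l\alpha_i^l$. For every set $T$ of $k+1$ indices, $W\mapsto\mathbf y_T(W)$ is an $\mathbb F_2$-linear bijection. Denote its inverse by $\mathrm{Dec}_T$.

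**Proposition 5** *For every $k\ge0$ and $\eta>0$, there is $c_0>0$ such that $d(c_0q^{k+1},q)\ge\Phi_k/2-\eta$ for all large $q$. Discrete MDPs suffice for the first state space, and beta MDPs for the second.*

**Proof:** We may assume $k<n$, since otherwise $\Phi_k=0$. Let $\theta:F^{k+1}\to\mathbb F_2$ be $\mathbb F_2$-linear. For each $T$ of size $k+1$, linearity gives functions $\theta_{T,i}$ with
$$\theta(\mathrm{Dec}_T(\mathbf y_T))=\sum_{i\in T}\theta_{T,i}(y_i).$$
Let $M_\theta$ be the checking MDP with inputs $Y_i=F$, labels $\sigma_i(y)=(\theta_{T,i}(y))_{T\ni i}$, and the tests (4) with $\nu=2$. At the state $\mathbf y(W)$, all tests pass if $\theta(W)=0$, and all fail otherwise.

The domains have at most $|F|+O(1)$ values and do not depend on $\theta$. We may therefore take $|F|=\Theta(q)$. In the discrete case, pad the state domains with further inputs. In the continuous case, apply Proposition 3 with a fixed $\rho$ such that $e\le\eta/2$, and identify states with cell centers.

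Suppose a space of dimension $D$ contains, for every $\theta$, a function $f_\theta$ within $\Phi_k/2-\eta$ of the value function. Put $\Lambda=|F|^{k+1}$, and form the $\Lambda\times\Lambda$ matrices
$$G_{\theta,W}=f_\theta(\mathbf y(W))-V_{\max}+\Phi_k/2,\qquad H_{\theta,W}=(-1)^{\theta(W)}.$$
Proposition 2 gives $H_{\theta,W}G_{\theta,W}\ge\eta/2$. Also $|G_{\theta,W}|\le2V_{\max}$ and $\operatorname{rank}G\le D+1$. The Hadamard matrix $H$ has operator norm $\sqrt\Lambda$. The usual spectral argument for approximate rank (see [17]) now yields
$$\frac\eta2\Lambda^2\le\langle H,G\rangle\le\|H\|_{\rm op}\sqrt{\operatorname{rank}G}\,\|G\|_{\rm Fr}\le\sqrt{\Lambda(D+1)}\cdot2V_{\max}\Lambda.$$
Hence $D+1\ge\eta^2\Lambda/(4V_{\max})^2=\Omega(q^{k+1})$. ■

**Theorem 2** *For every structure, every integer $k\ge0$ and every $s\in(k,k+1)$,*
$$\lim_{q\to\infty}d(q^s,q)=\tfrac12\Phi_k.$$

**Proof:** Proposition 5 gives the lower bound. For the upper bound, fix an admissible $K$ with $c(K)\le\Phi_k+\eta$. Each $V_C^0$ depends on at most $k$ variables and is $O(q)$-Lipschitz in the continuous ones. Use a grid of $O(q)$ cells per variable, and take the indicators of the cells of every set of at most $k$ variables. These $O(q^k)$ functions approximate $V_K+c(K)/2$ to within $\eta/2$. The total error is at most $\Phi_k/2+\eta$. ■

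## 5 Factored discretization and planning

Finally, we consider algorithms that may adapt to the parameters and need not represent a value function at all.

A *planner* is a randomized algorithm that is given $q$ and the domains, observes successive states, and chooses actions. In one step it can evaluate a local reward or sample a CPF at arguments of its choice. Real numbers are exchanged to $O(\log q)$ binary digits. Its *running time* bounds the work for each decision, including any preprocessing. Its *loss* is the supremum, over initial states, of $V^*$ minus its expected return.

### 5.1 The splitting planner

Figure 1 discretizes each component separately.

> **Splitting planner**
>
> **Inputs:** an MDP of resolution $q$, an admissible set $K$, a tolerance $\delta$.
>
> 1. Choose grids of $O(q)$ points per variable, so that rounding changes each bracket in (3) by at most $\delta$.
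> 2. For each component, run (3) backward on the grid. Estimate each expectation from $O(\log q)$ fresh samples, rounded to the grid.
> 3. At time $t$, let each component round $\mathbf x_{I_t}$ and play its maximizing action $\mathbf a_{L_t}$. Set all other actions arbitrarily.

Figure 1: Planning after discarding the terms outside $K$.

**Proposition 6** *On a networked structure, for every $k\ge1$ and $\eta>0$, some planner has running time $\tilde O(q^{2k})$ and loss at most $\Phi_k+\eta$.*

**Proof:** Fix an admissible $K$ with $c(K)\le\Phi_k+\eta/2$. In a networked structure, every component satisfies $L_t\subseteq I_t\subseteq I_0$, and $|I_0|\le k$. Each table in step 2 therefore has $O(q^{2k})$ entries, and the number of tables does not depend on $q$.

Let $\hat V_C^t$ be the computed values, extended by rounding. They lie in $[0,V_{\max}]$. By Hoeffding's inequality and a union bound, all estimated expectations are accurate to $\delta$, except with probability $\delta$. In that case, at every state and action, the rounded table entry is within $2\delta$ of the bracket (3) formed with $\hat V_C^{t+1}$.

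Backward induction gives $V_C^0\le\hat V_C^0+2\delta/(1-\gamma)$. It also shows that step 3 earns at least $\hat V_C^0-2\delta/(1-\gamma)$ from $C$. Components never prescribe the same action variable at the same time. By Proposition 1 and (2), the loss is at most
$$c(K)+4\delta|K|/(1-\gamma)+\delta V_{\max}.$$
Choose $\delta$ small. ■

### 5.2 A lower bound for all planners

The *randomized strong exponential time hypothesis* (SETH) [14] states that for every $\varepsilon>0$ there is a $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas on $N$ variables in time $O(2^{(1-\varepsilon)N})$.

We also use the sparsification lemma [15]. For every $w$ and $\delta>0$, a $w$-CNF formula can be rewritten in time $2^{\delta N}\mathrm{poly}(N)$ as a disjunction of at most $2^{\delta N}$ such formulas on the same variables, each with at most $c_1N$ clauses. The constant $c_1$ depends only on $w$ and $\delta$.

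In our reduction, the agents spend two steps committing to shares of a satisfying assignment. The dynamics then compress the shares into short random labels, which a checking MDP examines. The compression adapts the Merlin–Arthur protocol of Aaronson and Wigderson [1], which was applied to fine-grained hardness in [2, 16]. Since CPFs have no common randomness, we rely on coincidences between private samples, as in [4].

**Proposition 7** *Assume randomized SETH. Fix a networked structure, $k\ge1$ and $\eta,\varepsilon>0$. No planner with running time $O(q^{2k+2-\varepsilon})$ has loss at most $\gamma^2\Phi_k-\eta$ on all discrete MDPs on this structure. The same holds for beta MDPs.*

**Proof:** Put $\kappa=k+1$. We may assume $\kappa\le n$ and $\varepsilon<1$. Let $\varphi$ be a $w$-CNF formula with $N$ variables and at most $c_1N$ clauses. Asymptotic notation refers to $N\to\infty$ with $w$ and $c_1$ fixed, and $T$ ranges over sets of $\kappa$ indices.

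*Shares.* Let $b=\lceil N/(2\kappa)\rceil$ and $|F|=2^{2b}$. Read the first $N$ bits of $W\in F^\kappa$ as a truth assignment. Consider any $\mathbf y\in F^n$.

Each bit of $\mathrm{Dec}_T(\mathbf y_T)$ is an exclusive or of $\kappa$ bits, one computed from each $y_i$ with $i\in T$. A clause is thus falsified exactly when at most $w\kappa$ such bits form one of at most $2^{w\kappa}$ patterns. The indicator of a pattern is a product with one factor for each $i\in T$.

Put $h=\lceil(2^{w\kappa}c_1N)^{1/2}\rceil$. Arrange the clause–pattern pairs in an $h\times h$ array, padded with zeros. The number of falsified clauses is then
$$\sum_{u=1}^h\sum_{v=1}^h\prod_{i\in T}\beta_{T,i}(u,v),$$
where $\beta_{T,i}(u,v)\in\{0,1\}$ is computable from $y_i$ in polynomial time.

*Polynomials.* Let $g=\lceil\log^2N\rceil$ and $\ell=\lceil2\kappa h/g\rceil$. Choose a prime $p\in(\ell g,2\ell g]$ and disjoint sets $U_1,\dots,U_\ell\subseteq\mathbb F_p$ of size $g$. Extend each $\beta_{T,i}(u,\cdot)$ to a polynomial of degree less than $h$ over $\mathbb F_p$, and let
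$$P_T(v)=\sum_{u=1}^h\prod_{i\in T}\beta_{T,i}(u,v).\tag{5}$$
This polynomial has degree less than $\kappa h$. Since $p>h$, it vanishes on $\{1,\dots,h\}$ if and only if $\mathrm{Dec}_T(\mathbf y_T)$ satisfies $\varphi$.

*Labels and tests.* A label in $Z_i$ has three parts:

1. a point $v_{i,s}\in U_s$ for each $s\le\ell$;
2. a table of purported values $\beta_{T,i}(u,v_{i,s})$, for all $T\ni i$, $u$ and $s$;
3. a polynomial $\hat P_T$ of degree less than $\kappa h$ for each $T$ with $\min T=i$.

A label has $O(\ell h\log p)=O(N/\log N)$ bits. The test for $T$ makes two requirements. First, $\hat P_T$ must vanish on $\{1,\dots,h\}$. Second, whenever all $i\in T$ have the same point $v_{i,s}=v$, the value $\hat P_T(v)$ must equal the right side of (5) computed from their tables.

*The MDP.* Start with the checking MDP for these tests, with $Y_i=Z_i$ and $\sigma_i$ the identity. Add to the domain of $X_i$ a value *start* and all $b$-bit strings. Merges read these as the empty assignment. Add to $A_i$ two fields that merges ignore: a $b$-bit string, and the polynomials for part 3 of a label in $Z_i$.

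When no parent of $X_i'$ is $\bot$, override its transition in two cases.

- If $X_i$ is *start*, then $X_i'$ is the string supplied by $A_i$.
- If $X_i$ is a string, concatenate it with the string supplied by $A_i$ to form $y_i\in F$. Then $X_i'$ is the input whose points are independent and uniform, whose table is computed correctly from $y_i$, and whose polynomials are supplied by $A_i$.

This is a guarded MDP on the given structure, with resolution $q=2^{N/(2\kappa)+o(N)}$. Its rewards can be evaluated, and its CPFs sampled, in expected time polynomial in $N$.

*Satisfying shares.* Suppose $W$ satisfies $\varphi$. From the all-*start* state, the agents supply the two halves of $y_i(W)$ and the true polynomials $P_T$. During these two steps they all announce one complete assignment with zero tables and zero polynomials. It passes all tests, so all rewards are paid. The inputs at time 2 also pass all tests. By Proposition 2, the initial value is $V_{\max}$.

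*Other shares.* Let $\mathbf x$ consist of strings. Suppose that the vector $\mathbf y$ formed from $\mathbf x$ and $\mathbf a$ has no $T$ for which $\mathrm{Dec}_T(\mathbf y_T)$ satisfies $\varphi$.

Fix $T$. If $\hat P_T$ meets the first requirement, it differs from $P_T$, so the two agree at fewer than $\kappa h$ points. At most $\kappa h/g\le\ell/2$ of the sets $U_s$ consist entirely of such points. For each other set, independently, all $i\in T$ choose the same point of disagreement with probability at least $g^{-\kappa}$. The test therefore passes with probability at most $\exp(-\ell/(2g^\kappa))=o(1)$.

By a union bound, all tests fail with probability $1-o(1)$. Proposition 2 gives
$$Q^*(\mathbf x,\mathbf a)\le V_{\max}-\gamma\Phi_k+o(1).\tag{6}$$

*The reduction.* Run the planner for two decisions from the all-*start* state. Form $\mathbf y$ and check whether some $\mathrm{Dec}_T(\mathbf y_T)$ satisfies $\varphi$. If $\varphi$ is satisfiable and this check succeeds with probability $\pi$, then by (6) the loss is at least $(1-\pi)\gamma^2\Phi_k-o(1)$. A loss of at most $\gamma^2\Phi_k-\eta$ forces $\pi\ge\eta/(2V_{\max})$ for large $N$.

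A constant number of repetitions thus decides $\varphi$ in expected time $2^{(1-\varepsilon/(2\kappa))N+o(N)}$, with no false positives. Apply sparsification with $\delta=\varepsilon/(4\kappa)$, and stop runs that greatly exceed the expected time. This gives an exponential saving that is independent of $w$, contradicting SETH.

*Beta MDPs.* Apply Proposition 3 with $\rho=1/N$. The resolution is still $2^{N/(2\kappa)+o(N)}$, and $e=o(1)$. Start at the centers of the *start* cells, where the value for satisfiable $\varphi$ is $V_{\max}-o(1)$.

With probability $1-o(1)$, the cells at time 1 represent strings or $\bot$. When forming $\mathbf y$, replace each $\bot$ by the zero string, and decode actions by their cells. This replacement cannot decrease $Q^*$ in the guarded MDP. So (6) also holds for $\tilde Q^*$, and the reduction goes through.

It remains to simulate the beta densities. A beta variable with integer parameters is an order statistic of uniform variables. Each of its binary digits can therefore be generated by one draw from a binomial distribution with success probability $1/2$. Such a draw takes expected time polylogarithmic in the number of trials [7], which is polynomial in $N$. ■

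**Theorem 3** *Fix a networked structure, $k\ge1$ and $s\in(2k,2k+2)$. Let $\mathrm{Loss}(s)$ be the infimum, over planners with running time $O(q^s)$, of the worst-case loss on this structure. Under randomized SETH,*
$$\gamma^2\Phi_k\le\mathrm{Loss}(s)\le\Phi_k.$$
*The same bounds hold for discrete MDPs alone and for beta MDPs alone.*

**Proof:** The upper bound is Proposition 6 and the lower bound is Proposition 7. ■

## 6 Examples

### 6.1 A controlled ring

Consider a simplified version of the irrigation rings in [12], with $\mathsf{Par}(X_i')=\{X_{i-1},A_{i-1},X_i,A_i\}$ and $\mathsf{Par}(R_i)=\{X_i\}$. Indices are taken modulo $n$. This structure is networked. Let $1\le k<n$.

The term $(i,t)$ depends on the arc $\{i-t,\dots,i\}$. Two terms with positive times are linked exactly when their arcs meet. The components containing such terms therefore have disjoint arcs as supports. Complete these arcs to a partition of the ring by adding singletons.

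The node at position $r=0,1,\dots$ of its arc can keep only its terms with $t\le r$, and keeping all of them is admissible. An arc of length $l$ thus costs $\gamma(1-\gamma^l)/(1-\gamma)^2$. The cost per node decreases with $l$. When $k$ divides $n$, this gives
$$\frac{\Phi_k}{V_{\max}}=\frac{\gamma(1-\gamma^k)}{k(1-\gamma)}.\tag{7}$$
By Theorem 1, this is the exact worst-case error of HALP with all scopes of size $k$, as a fraction of $V_{\max}$.

Since $\Phi_{n-1}>0$, Proposition 7 also excludes arbitrarily small loss in time $O(q^{2n-\varepsilon})$, under randomized SETH. The exponent $2n$ is that of the full state–action grid, although the cost network for single-variable bases has bounded treewidth.

### 6.2 The effect of control

Remove the action variables from the ring. No terms are linked, and $(i,t)$ can be kept exactly when $t<k$. Hence $\Phi_k/V_{\max}=\gamma^k$. Local control thus turns exponential decay in $k$ into the $1/k$ decay of (7). For $\gamma=0.95$ and $k=100$, the two values are about $0.006$ and $0.19$.

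Suppose instead that a single action variable is a parent of every $X_i'$. All terms with positive times are then linked, so at most $k$ nodes can keep any of them. This gives $\Phi_k/V_{\max}\ge\gamma(1-k/n)$. In the worst case, one global action with a large domain removes almost all the benefit of locality.

## 7 Conclusions

The splitting cost gives the exact worst-case error of factored value functions on every DBN, and of HALP on persistent DBNs. At high resolution it also gives the error of the best linear basis chosen independently of the parameters. On networked structures, under randomized SETH, it determines the loss of the best planner within a factor $\gamma^2$.

The hard models use domains that are large compared with the number of variables. We have not determined the exact error for binary variables or for a fixed small Lipschitz constant. The HALP error on non-persistent structures and the factor $\gamma^2$ also remain open. Our results do show that guarantees beyond these bounds must use more than the graph, such as weak interactions, smoothness or small action sets.
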